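# Why is Swapping Differentially Private? A Short Proof, Served Neat

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bailie, Gong and Meng proved that their Permutation Algorithm for swapping discrete data satisfies pure differential privacy (DP), in Hamming distance, among datasets with the same swapping invariants. For a swap rate $0<p<1$ with odds $o=p/(1-p)$, their budget is $\max\{\ln o,\ \ln(b+1)-\ln o\}$. Here $b$ is the size of the largest stratum containing two different records, and the budget is zero if there is no such stratum. This paper proves their theorem in full, with the same budget, by a three-step argument. We view each stratum as a pairing of two lists fixed by the invariants. Cancelling common records then replaces the original induction over contingency tables, and a single one-step inequality replaces the original optimization and its case analysis. As a by-product, we find the exact worst-case budget when $0<p<1$, $b\ge4$ and the swapping and holding variables each have at least $b$ categories.

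**Keywords:** Differential Privacy, Data Swapping, Invariants, Derangements, Statistical Disclosure Control.

## 1 Connecting Swapping with the Triangle Inequality

### 1.1 A simple guarantee with a long proof

For three successive Decennial Censuses, the US Census Bureau protected respondents mainly by *data swapping*, which exchanges the values of certain variables between records [Dalenius and Reiss, 1982, McKenna, 2018]. Swapping leaves some tabulations, called *invariants*, exactly as they were. It therefore cannot meet the usual definition of differential privacy [Dwork et al., 2006].

Bailie et al. [2023, Theorem 5.6] showed that, for a suitably designed algorithm, the invariants are the only obstacle. Their Permutation Algorithm satisfies pure DP when only datasets with equal invariants are compared. The result remains central to the later version of their work [Bailie et al., 2026].

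The guarantee takes one line to state, but its proof occupies an appendix with five lemmas. It builds a permutation between two datasets by induction on their contingency tables. It then matches the permutations leading from each dataset to a given output. Finally, it maximizes a likelihood ratio separately for low and high swap rates, with the help of a second induction. We know of no other proof.[^1]

[^1]: Our comparisons refer to the 2023 text. As we recall it, the later version keeps the same argument and adds lower bounds on the budget which match the two terms of (4.5) below. We have not rechecked its appendices. We claim no novelty for those lower bounds, and none of our proofs relies on them.

### 1.2 Goals of this paper

Our main goal is a proof of the whole theorem that can be checked in a few minutes. It uses no result of Bailie et al. [2023]. The only fact it imports is Euler's recurrence for the derangement numbers. A secondary goal is to determine how far the budget can be lowered.

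Several ingredients have earlier sources. The probability of a given permutation, the use of Euler's recurrence, and the plan of comparing two inputs through a permutation between them are due to Bailie et al. [2023]. Representing tables with fixed margins by permutations is classical [Diaconis and Gangolli, 1995]. Deducing privacy from the triangle inequality is the standard analysis of the exponential mechanism [McSherry and Talwar, 2007, Chatzikokolakis et al., 2013], and Meehan et al. [2022] apply it to shuffles drawn from a Mallows model. Our contribution is to put the Permutation Algorithm in a form where this standard analysis applies directly, so that both inductions and the maximization become unnecessary.

## 2 A Preview of the Main Results

Picture each record in a stratum as a card bearing its holding value, with a detachable stub bearing its swapping value. The invariants reveal the cards and the stubs. Only the pairing is confidential, and swapping replaces it with a random one. The proof consists of three observations.

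1. Two datasets that have the same invariants and differ in $\Delta$ records can be built from the same cards and stubs, paired identically outside $\Delta$ cards.
2. The probability of a new pairing depends only on how many cards receive a different stub.
3. For $0<p<1$, raising that count by one changes the probability by a factor between $o/(b+1)$ and $o$.

By the first observation, the count needed to reach a given pairing differs by at most $\Delta$ between the two datasets. By the other two, each unit of difference costs a factor of at most $\max\{o,(b+1)/o\}$. The logarithm of this factor is the budget.

**Paper Organization** Section 3 defines the privacy guarantee and the algorithm. Section 4 proves the theorem and states its refinement. Section 5 compares the two proofs. Appendix A proves the refinement and is not needed for the theorem.

## 3 Data Swapping and Its Privacy Definition

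### 3.1 Set up

We work in the setting of Bailie et al. [2023, Section 5]. All variables are discrete. A record is a triple $(j,k,l)$ giving its categories on the *matching* variable, the *swapping* variable and the remaining *holding* variable. A dataset $\boldsymbol X$ is a finite multiset of records, with contingency table $[n_{jkl}]$. The records in matching category $j$ form *stratum* $j$, whose size is $n_j$.

The *invariants* are the margins $\sum_l n_{jkl}$ and $\sum_k n_{jkl}$. In other words, they give each stratum's multiset of swapping values and its multiset of holding values. A *data universe* $\mathcal D$ consists of all datasets with given invariants.

For $\boldsymbol X,\boldsymbol X'\in\mathcal D$, the Hamming distance is
$$d_{\mathrm{HamS}}(\boldsymbol X,\boldsymbol X')=\tfrac12\sum_{j,k,l}\big|n^{\boldsymbol X}_{jkl}-n^{\boldsymbol X'}_{jkl}\big|.$$
This is the number of records left in either dataset once their common records are cancelled, with multiplicity. The privacy unit is thus whatever entity a record describes.

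**Definition 3.1.** A mechanism $T$ with discrete output *has budget* $\epsilon_{\mathcal D}$ on $\mathcal D$ if, for all $\boldsymbol X,\boldsymbol X'\in\mathcal D$ and all outputs $t$,
$$\Pr[T(\boldsymbol X)=t]\le\exp\big[\epsilon_{\mathcal D}\,d_{\mathrm{HamS}}(\boldsymbol X,\boldsymbol X')\big]\Pr[T(\boldsymbol X')=t].\tag{3.1}$$

Summing over $t$ extends (3.1) to all events. Requiring it on every universe is the $(\boldsymbol c_{\mathrm{Swap}},d^u_{\mathrm{HamS}},\epsilon_{\mathcal D})$-DP of Bailie et al. [2023].

Let $b$ be the size of the largest stratum containing two different records, with $b=0$ if there is none. The invariants show whether a stratum's records are all identical, so $b$ depends only on $\mathcal D$.

### 3.2 The Permutation Algorithm

**Algorithm 3.1** [Bailie et al., 2023, Algorithm 5.1]. Given a swap rate $p\in[0,1]$, do the following independently in each stratum with at least two records.

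1. Select each record independently with probability $p$. If exactly one is selected, discard the selection and draw again.
2. Draw a uniformly random derangement $\sigma$ (a permutation without fixed points) of the selected records, and let $\sigma$ fix all other records.
3. Simultaneously give each record $i$ the swapping value of record $\sigma(i)$.

Return the contingency table of the resulting dataset.

The algorithm treats the records of a stratum symmetrically. We may therefore number them as we please without affecting the distribution of the output.

Write $d(m)$ for the number of derangements of $m$ objects. Then $d(0)=d(2)=1$, $d(1)=0$, and $d(m)\ge1$ for $m\ge2$. The inclusion–exclusion formula $d(m)=m!\sum_{i=0}^m(-1)^i/i!$ gives Euler's recurrence [Stanley, 2012, Section 2.2]:
$$d(m)=m\,d(m-1)+(-1)^m\qquad(m\ge1).\tag{3.2}$$

## 4 Privacy Analysis of the Permutation Algorithm

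### 4.1 The guarantee and its proof

**Theorem 4.1** [Bailie et al., 2023, Theorem 5.6]. *In the setting of Section 3, Algorithm 3.1 has the following properties.*

*(a) On a universe with $b=0$, it has budget $0$ for every $p\in[0,1]$.*

*(b) On a universe with $b>0$, and for $0<p<1$ with $o=p/(1-p)$, it has budget*
$$\epsilon_{\mathcal D}=\begin{cases}\ln(b+1)-\ln o&\text{if }0<p\le0.5,\\ \max\{\ln o,\ \ln(b+1)-\ln o\}&\text{if }0.5<p<1.\end{cases}\tag{4.1}$$

*(c) If $p\in\{0,1\}$, and the swapping and holding variables each have at least two categories,[^2] then it has no finite budget on some universe with $b>0$.*

[^2]: The original statement leaves this condition implicit. Without it, every universe contains a single dataset.

*Proof.* Fix $\boldsymbol X,\boldsymbol X'\in\mathcal D$. The probability of an output is a product over strata and the distance is a sum over strata, so it suffices to prove (3.1) one stratum at a time. A stratum without two different records is determined by its invariants. It is therefore the same in $\boldsymbol X$ and $\boldsymbol X'$, and has the same output distribution under both. This proves (a).

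For (b), we may now assume that $\boldsymbol X$ and $\boldsymbol X'$ consist of one stratum of $n$ records $(k,l)$, with $2\le n\le b$. Put $\Delta=d_{\mathrm{HamS}}(\boldsymbol X,\boldsymbol X')$ and $\lambda=\max\{o,(b+1)/o\}$. Since $o\le1$ when $p\le0.5$, both lines of (4.1) say that $\epsilon_{\mathcal D}=\ln\lambda$.

*Step 1: Cancel the common records.* List $\boldsymbol X$ as $(k_i,l_i)_{i=1}^n$, with its $\Delta$ uncancelled records first. For any permutation $\pi$ of $\{1,\dots,n\}$, write $\boldsymbol X_\pi=(k_{\pi(i)},l_i)_{i=1}^n$.

Cancellation removes the same values from the invariants of both datasets. Hence the $\Delta$ uncancelled records of $\boldsymbol X'$ can be listed so that their holding values are $l_1,\dots,l_\Delta$, and their swapping values are then a rearrangement of $k_1,\dots,k_\Delta$. That is,
$$\boldsymbol X=\boldsymbol X_{\mathrm{id}}\quad\text{and}\quad\boldsymbol X'=\boldsymbol X_\rho,\qquad\text{where }\rho(i)=i\text{ for all }i>\Delta.\tag{4.2}$$

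*Step 2: Find the probability of a pairing.* On input $\boldsymbol X_\pi$, the algorithm returns the table of $\boldsymbol X_\tau$, where $\tau=\pi\circ\sigma$. Let $h(\pi,\tau)$ count the indices at which $\pi$ and $\tau$ disagree. To reach a given $\tau$, the algorithm must select exactly these $m=h(\pi,\tau)$ records and then draw one particular derangement of them. Two permutations cannot disagree at exactly one index, so $m\ne1$ and this has probability
$$Q_\pi(\tau)=\frac{p^m(1-p)^{n-m}}{1-np(1-p)^{n-1}}\cdot\frac1{d(m)}=C\,w(m),\qquad w(m)=\frac{o^m}{d(m)},\tag{4.3}$$
where $C>0$ depends only on $n$ and $p$.

*Step 3: Change the count by one.* As $m=1$ never occurs, we are free to set $w(1)=o$. Then $w(m)/w(m-1)=o/r_m$, where $r_1=r_2=1$ and, by (3.2),
$$r_m=\frac{d(m)}{d(m-1)}=m+\frac{(-1)^m}{d(m-1)}\qquad(m\ge3).$$
Thus $1\le r_m\le b+1$ for $1\le m\le b$, which gives
$$\frac1\lambda\le\frac{o}{b+1}\le\frac{w(m)}{w(m-1)}\le o\le\lambda.\tag{4.4}$$

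By (4.2), the counts $h(\mathrm{id},\tau)$ and $h(\rho,\tau)$ differ by at most $\Delta$, and both lie in $\{0,\dots,b\}$. So (4.3) and (4.4) give $Q_{\mathrm{id}}(\tau)\le\lambda^\Delta Q_\rho(\tau)$ for every $\tau$. Summing over those $\tau$ for which $\boldsymbol X_\tau$ has table $t$ yields (3.1). This proves (b).

For (c), take the one-stratum datasets $\{(1,1),(2,2)\}$ and $\{(2,1),(1,2)\}$. They lie at distance $2$ in a universe with $b=2$. At $p=0$ each is returned unchanged, and at $p=1$ each is turned into the other. In both cases the two outputs are deterministic and different, so (3.1) fails for every finite budget. □

### 4.2 How much slack is left?

Two different datasets in one universe are at distance at least $2$. Using this fact in Step 3 removes all of the worst-case slack.

**Proposition 4.2.** *Let $0<p<1$ and $b\ge4$. On every universe with this value of $b$, Algorithm 3.1 has budget*
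$$\epsilon^*=\max\left\{\ln o,\ \frac12\ln\frac{d(b)}{d(b-2)}-\ln o\right\}.\tag{4.5}$$
*If the swapping and holding variables each have at least $b$ categories, then on some such universe it has no smaller budget.*

The proof is in Appendix A. Since $d(b)/d(b-2)=r_{b-1}r_b\ge(b-2)^2$, the budget (4.1) exceeds $\epsilon^*$ by at most $\ln[(b+1)/(b-2)]$. At Census scale, the difference is negligible.

## 5 Discussion

### 5.1 Where the work went

Table 5.1 sets the two proofs side by side.

| Task | Bailie et al. [2023, Appendix A] | This paper |
|---|---|---|
| Relate the two inputs | Induction on tables by $2\times2$ moves (Lemma A.4) | Cancel common records |
| Compare the outputs | Bijection between the sets of permutations reaching an output | The same $\tau$ under both inputs |
| Control derangement numbers | Induction bounding $d(m)/d(m-a)$ (Lemma A.5) | One use of (3.2) |
| Obtain the budget | Separate maximizations for $p\le0.5$ and $p>0.5$ | Inequality (4.4), for all $0<p<1$ |
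| Treat $p\in\{0,1\}$ | Two arguments | One two-record example |

Table 5.1: The components of the two proofs of Theorem 4.1.

The second row is only a change of coordinates. The main savings come from two other choices. First, we never decompose the difference between two datasets into individual swaps. The invariants already say that the leftover values are rearrangements of one another, and nothing more is needed.

Second, we fill the gap in the weights at $m=1$. Any two counts are then joined by unit steps, so no worst-case pair of counts has to be located. The two terms in the budget are the two sides of (4.4): $\ln o$ bounds the rise in $\ln w$ over one step, and $\ln(b+1)-\ln o$ bounds the fall.

### 5.2 What the guarantee covers

A shorter proof does not enlarge the scope of the theorem. The guarantee compares only datasets with equal invariants, and it places no limit on what those invariants disclose. It also concerns Algorithm 3.1 rather than the procedure actually used in any Census. As Bailie et al. [2023] stress, the budget has to be read with both facts in mind.

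## A Proof of Proposition 4.2

Keep $w$ and $r_m$ from the proof of Theorem 4.1. Put
$$R=\sqrt{r_{b-1}r_b}=\sqrt{d(b)/d(b-2)},\qquad \mu=e^{\epsilon^*}=\max\{o,R/o\}.$$
We have $r_1=r_2=1$, $r_3=2$, and $|r_m-m|\le\frac12$ for $m\ge4$. So the sequence $r_m$ is nondecreasing, and $\mu\ge\sqrt R\ge1$. Moreover, $b\ge4$ gives $r_b\le b+1\le(b-2)^3\le r_{b-1}^3$, and hence $r_b\le R^{3/2}$.

*Upper bound.* Reduce to one stratum and apply Steps 1 and 2 as before. If $\Delta\le1$, then (4.2) forces $\rho=\mathrm{id}$ and there is nothing to prove. We may therefore assume $\Delta\ge2$. It then suffices to show that, for $0\le m<m+s\le b$,
$$\mu^{-\max\{2,s\}}\le\frac{w(m)}{w(m+s)}=\frac{r_{m+1}\cdots r_{m+s}}{o^s}\le\mu^{\max\{2,s\}}.$$

The left inequality holds because every $r_i\ge1$ and $\mu\ge\max\{o,1\}$. For the right inequality, first let $s\ge2$. The last two factors of the numerator have product at most $R^2$, and every other factor is at most $r_{b-1}\le R$. The ratio is thus at most $(R/o)^s\le\mu^s$. If instead $s=1$, the ratio is at most
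$$\frac{r_b}{o}\le\frac{R^{3/2}}{o}=o^{1/2}\left(\frac Ro\right)^{3/2}\le\mu^2.$$

*Lower bound.* Take one stratum with records $(k_i,l_i)=(i,i)$ for $1\le i\le b$, and let $\rho$ be the transposition of $1$ and $2$. Then $\boldsymbol X_{\mathrm{id}}$ and $\boldsymbol X_\rho$ lie at distance $2$ in the same universe. The output table determines $\tau$, so (4.3) gives the exact output probabilities.

For $\tau=\rho$, the ratio $Q_{\mathrm{id}}(\tau)/Q_\rho(\tau)$ equals $w(2)/w(0)=o^2$. For the cycle $\tau=(3\ 4\ \cdots\ b)$, it equals $w(b-2)/w(b)=(R/o)^2$. Any budget $\epsilon$ on this universe must therefore satisfy $e^{2\epsilon}\ge\mu^2$, that is, $\epsilon\ge\epsilon^*$. □
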